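# The Persistence Threshold: Which Homology Classes Speed Up Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistent homology of an agent's archive has been proposed as a signal for where to explore next. Its existing separation from Go-Explore assumes that almost the whole world has already been explored. We analyse the signal from a single starting cell, in every finite well-composed planar grid world, and find a threshold at the range $\sqrt L$ of one $L$-step rollout. Classes of persistence above $C\sqrt{L\log L}$ obey a speed limit. However the bonus on them is weighted, the most it can do is replace Go-Explore's distance to the goal by the distance needed to surround the goal, and this bound is attained. Admitting classes down to persistence $c\sqrt L/\log L$ removes the limit: the cost then depends on the number of open squares on the way, whatever their sizes. In an $n\times n$ room, TopoExplore takes the optimal $\Theta(n^2)$ iterations when its noise filter is below the threshold. Above the threshold it takes $\Theta(n^3)$, as Go-Explore does.

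## 1 Introduction

Exploration under sparse rewards is usually driven by a statistic of individual states, such as a visit count or a prediction error (Bellemare et al., 2016; Burda et al., 2019). Go-Explore (Ecoffet et al., 2021) stores the visited states in an archive and repeatedly restarts a short random rollout from one of them. Its scores lie within a bounded ratio of each other, so each useful cell is selected less often as the archive grows.

TopoExplore (Carlson, 2026) counters this dilution with topology. It computes the first homology of the archive and reserves a share of the selections for the rims of the holes, weighted by persistence. The intended targets are chambers that the agent has surrounded. Small holes left by the rollouts are regarded as artefacts, and two filters for removing them are considered and rejected on empirical grounds. The separation theorem in that paper starts from a state in which everything outside the chambers is archived. A comparison in general environments is explicitly left unclaimed.

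We ask what the signal contributes over a whole run, and which classes the contribution comes from. The answer reverses the usual reading of a barcode. Long bars help the agent fill what it has surrounded, but they cannot change the order of its outward speed. Short bars can.

**Primary contributions.**

1. **A speed limit for persistent homology in every planar world.** It holds for all weights and schedules. With a persistence threshold of order $L$, it also holds for all rollout policies, including learned ones (Theorem 1).
2. **The exact value of the persistent classes.** They replace geodesic distance by an enclosure distance, and oracle-mode TopoExplore attains this bound (Theorem 2).
3. **A threshold that is sharp up to logarithms.** A filter at $c\sqrt L/\log L$ still leaves enough holes to cross any open square at a cost independent of its size, in any world (Theorem 3 and Corollary 4).

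## 2 Background and Related Work

**Archives and frontiers.** The closest work is Carlson (2026), from which we take the model and the split of each selection into a base part and a topological part. A frontier rule with unbounded score ratio (Yamauchi, 1997) covers a deterministic world in linear time. Our question is what homology adds to a bounded-ratio score.

**Holes and persistence.** For a union of closed lattice squares, the bounded components of the complement give a basis of $H_1$. As in TopoExplore, we measure the persistence of such a hole by its inradius. The stability theorem (Cohen-Steiner et al., 2007) motivates discarding short bars. Bubenik et al. (2020) showed that short bars can nevertheless carry geometric information.

**Random growth.** Go-Explore is a finite-range relative of the Eden–Richardson model (Richardson, 1973). The path counting we use to bound its speed is standard in first-passage percolation (Kesten, 1986). Manin et al. (2020) and Damron et al. (2022) prove that such clusters have many holes, and the former observe that most of the topology is at the smallest scales. In those models the growth rule takes no account of holes.

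**Epidemics and hitting times.** Theorem 3 uses a percolation comparison, as do survival results for epidemics and frog models (Cox and Durrett, 1988; Alves et al., 2002). Here there is no monotonicity, since one rollout can erase the holes that would have triggered others. We use the stack construction of Diaconis and Fulton (1991). Lemma 5 is a relative form of the hitting-time bounds studied by Norris et al. (2014).

## 3 Method

**Setup.** A world has $N$ free cells, and the archive starts as one cell $x_0$. Each iteration selects an archived cell and takes $L$ random actions from it. A selection is either a *base draw*, which is uniform up to a bounded factor, or a *bonus draw*. Go-Explore makes only base draws. We write $\mathrm{TE}(\rho)$ for TopoExplore with the bonus restricted to classes of persistence at least $\rho$, so $\mathrm{TE}(1)$ is the original algorithm. Let $\tau_x$ be the iteration at which the goal $x$ is found.

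### 3.1 Sweeps

A base draw from an archive $A$ counts as $1/|A|$ of a *sweep*. In one sweep, each archived cell receives about one base draw. Let $S(x)$ be the number of sweeps used to find $x$. A sweep costs as many iterations as there are archived cells, so $S(x)$ measures how often the explorer pays for dilution.

### 3.2 Three distances

- The *geodesic distance* $d(x)$ is the length of a shortest free path from $x_0$ to $x$. Its balls are $B(r)$.
- The *enclosure distance* $d_{\rm enc}(x)$ is the least $r$ such that $B(r)$ contains or surrounds $x$.
- The *square distance* $d_{\rm sq}(x)$ is the least number of hops from $x_0$ to $x$. A hop joins two adjacent free cells, or any two cells of one obstacle-free axis-parallel square.

We have $\|x-x_0\|_\infty\le d_{\rm enc}(x)\le d(x)$. In a square room, $d_{\rm sq}\le1$.

### 3.3 What each scale of homology guarantees

The precise statements and all proofs are in Appendix A. Constants never depend on the world.

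**Theorem 1 (Speed limit, informal).** *An explorer whose bonus is confined to classes of persistence at least $C\sqrt{L\log L}$ needs $\Omega(d_{\rm enc}(x))$ sweeps and $\Omega\big(d_{\rm enc}(x)\,|B(c\,d_{\rm enc}(x))|\big)$ iterations to find $x$. The same holds if the bonus may use every hole of area at least $CL\log L$.*

**Theorem 2 (The limit is attained, informal).** *Go-Explore uses $\Theta(d(x))$ sweeps. Oracle-mode TopoExplore with any fixed area filter uses $O(d_{\rm enc}(x)+\log N)$.*

**Theorem 3 (Short bars remove the limit, informal).** *For large $L$ and $\rho\le c\sqrt L/\log L$, the algorithm $\mathrm{TE}(\rho)$ uses $O(d_{\rm sq}(x)+\log N)$ sweeps and $O(N\,d_{\rm sq}(x))$ iterations, in either mode.*

Theorem 1 rests on a counting argument. If rollouts have range $\lambda$, repeated bonus draws can advance the outer boundary only where three holes nearly meet. By Euler's formula there are at most two such places per hole, so each hole pays for $O(\lambda^2)$ new area near the boundary. A hole of persistence much larger than $\lambda$ uses up more area than that. Large holes therefore cannot reproduce.

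Below the threshold, a rollout entering new ground leaves holes that later rollouts are unlikely to erase without also moving on.

## 4 Results

### 4.1 Open rooms: the threshold

**Corollary 4.** *Fix the hyperparameters, with $L$ sufficiently large. There are absolute constants $c,C$ such that, in the $n\times n$ room and in either mode, $\mathrm{TE}(\rho)$ satisfies*

$$
\max_x\mathbb E\,\tau_x=\begin{cases}\Theta(n^2)&\text{if }\rho\le c\sqrt L/\log L,\\ \Theta(n^3)&\text{if }\rho\ge C\sqrt{L\log L}.\end{cases}
$$

*Go-Explore takes $\Theta(n^3)$, and every algorithm takes $\Omega(n^2)$.*

*Proof.* An iteration archives at most $L$ cells, which gives the general lower bound. Theorem 3 gives $O(n^2)$. Some corner has $d_{\rm enc}\ge(n-1)/2$, and $|B(r)|=\Omega(r^2)$ for $r\le n$, so Theorem 1 gives $\Omega(n^3)$. By Lemmas 1 and 2, any goal costs $O(n)$ sweeps and $O(n^2)$ bonus draws in expectation, which gives $O(n^3)$. ∎

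### 4.2 Chamber worlds: a constant factor

In an open field with well-separated chambers of bounded size, $d$ and $d_{\rm enc}$ are comparable and balls have quadratic volume. Go-Explore finds a goal at distance $r$ in order $r^3$ iterations. By Theorem 1, every explorer that rewards only persistent classes also needs order $r^3$. The late-stage advantage at chamber doors proved by Carlson (2026) is therefore worth at most a constant factor over a whole run, for chambers above the threshold.

### 4.3 Mazes: where persistent classes help

Suppose every free cell is adjacent to an obstacle and every obstacle component is large. Then every hole contains an obstacle component and has large area. Theorems 1 and 2 apply to unfiltered oracle-mode TopoExplore, which uses $\Theta(d_{\rm enc}(x))$ sweeps whenever $d_{\rm enc}(x)\ge\log N$.

The gain can be polynomial. Start on a ring corridor of side $n$ that surrounds a winding corridor of length $\Theta(n^2)$, with the goal at its end. Go-Explore needs $\Omega(n^4)$ iterations, and oracle-mode TopoExplore needs $O(n^3)$.

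## 5 Conclusion

Homology helps an archive explorer in two ways, separated by the range of a rollout. Persistent classes spare the agent the slow search of regions it has surrounded. Any further gain in order must come from smaller classes, including those made by its own random actions. A noise filter should therefore be set relative to the rollout length, since filtering above the rollout's range can cost a factor equal to the diameter of the world.

## Appendix A Theory

Sections A.1 and A.2 define the worlds and the explorers. Section A.3 proves five lemmas, Sections A.4 to A.6 prove the theorems, and Section A.7 lists the limitations. The constants $c,C$ may depend on the explorer's parameters unless they are called absolute.

### A.1 The model

**Grid world.** Adjacency and connectivity refer to 4-neighbours unless stated otherwise. A world is a finite connected set $F\subset\mathbb Z^2$ of $N\ge2$ free cells, and all other cells are obstacles. As in Carlson (2026), it is *well-composed*: two diagonally adjacent free cells have a common free neighbour. We write $d(y,z)$ for graph distance in $F$, $B(y,r)$ for its balls, and $\|\cdot\|$ for the sup norm. Thus $\|y-z\|\le d(y,z)$ and $|B(y,r)|\le(2r+1)^2$.

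**Rollouts.** Let $A_0=\{x_0\}$. Iteration $t$ selects a launch cell in $A_{t-1}$ and takes $L$ independent uniform actions. A blocked move leaves the agent in place, so the walk has a symmetric transition matrix. Adding the visited cells to $A_{t-1}$ gives $A_t$. Let $\mathcal F_t$ be the history through iteration $t$.

**Holes.** For finite $A$, let $\mathrm{Ext}(A)$ be the infinite component of $\mathbb Z^2\setminus A$. The finite components are the *holes* of $A$. The *area* of a hole $\gamma$ is $|\gamma|$, and $\mathrm{rim}(\gamma)$ is the set of cells outside $\gamma$ adjacent to it. Its *persistence* is the largest $\ell^1$ distance from a cell of $\gamma$ to the rim. Persistence at least $\rho$ implies area at least $\rho^2$. Finally,

$$d_{\rm enc}(x)=\min\{r:x\notin\mathrm{Ext}(B(r))\}.$$

### A.2 The selection rules

At each iteration an *explorer* first decides, by any randomised rule, between a base draw and a bonus draw. In a base draw, the conditional selection probabilities of any two archived cells differ by a factor of at most $\kappa$. Put

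$$S_t=\sum_{i\le t}\frac{\mathbf 1\{\text{draw }i\text{ is a base draw}\}}{|A_{i-1}|},\qquad S(x)=S_{\tau_x}.$$

We use three properties of bonus draws.

- An explorer is **$a$-filtered** if every bonus draw selects a cell in, or on the rim of, a hole of area at least $a$ of the current or an earlier archive.
- It is **$U$-thrifty** if each cell receives at most $U$ bonus draws after all its free neighbours are archived.
- It is **$(\rho,\delta)$-responsive** if it makes a bonus draw with conditional probability at least $\delta$ whenever the archive has a *fresh* hole. A fresh hole consists of free cells, has persistence at least $\rho$, and has a rim cell that has never been selected.

**TopoExplore.** We use the schedule $w_{\rm topo}=\alpha|A_t|$, no level multiplier, and a rebuild at every iteration. Base scores lie in $[1,\kappa]$ and may include a bounded local term such as curvature. In oracle mode, the bonus goes to rim cells adjacent to a free cell of the hole. In model-free mode, it goes to rim cells with fewer than $u_{\max}$ attempts, and we let the pieces of a hole inherit its attempt counts. A class with an eligible rim cell is *live*, and it has mass at least $\alpha|A_t|$.

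Hence $\mathrm{TE}(\rho)$ is $\rho^2$-filtered and $(\rho,\alpha/(\alpha+\kappa))$-responsive. It is $0$-thrifty in oracle mode and $4u_{\max}$-thrifty in model-free mode. In a square room holes contain no obstacles, so both modes are $0$-thrifty.

### A.3 Machinery

**Lemma 1 (Base draws).**

*(i) At a stopping time, fix a free path of $k$ steps from an archived cell. Let $Y$ be the number of further sweeps until the whole path is archived, or all further sweeps if it never is. Conditionally on the past, $\mathbb E\,e^{Y/(8\kappa)}\le2^k$. In particular $\mathbb EY\le6\kappa k$.*

*(ii) Fix cells $y_1,\dots,y_k$ and $\zeta\ge1$. The probability that they receive base draws in this order within the first $s$ sweeps is at most $\zeta^{-k}e^{\zeta\kappa s}$. This holds for any rollout policy.*

*Proof.* (i) Let $n_t$ be the length of the longest archived initial segment of the path. While $n_{t-1}<k$, a base draw increases it with probability at least $1/(4\kappa|A_{t-1}|)$. So $2^{-n_t}e^{S_t/(8\kappa)}$, stopped when $n_t=k$, is a supermartingale. Apply Fatou's lemma and then Jensen's inequality.

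(ii) Let $n_t$ be the length of the longest initial segment of the list drawn in order so far. A base draw increases it by one with probability at most $\kappa/|A_{t-1}|$. So $\zeta^{n_t}e^{-\zeta\kappa S_t}$ is a supermartingale, and the maximal inequality applies. ∎

An iteration is *charged* to its launch cell if its first step enters an unarchived cell, or if it is a bonus draw at a cell with no unarchived free neighbour. An iteration is *funded* if, given the past, it is a bonus draw with probability at least $\delta$.

**Lemma 2 (Bonus draws).** *For a $U$-thrifty explorer, each cell is charged at most $U+4$ times. The expected numbers of bonus draws and of funded iterations are at most $CN$. The expected number of sweeps in funded iterations is at most $C\log N$.*

*Proof.* The first claim holds because a cell has four neighbours. Hence at most $(U+4)s$ iterations with $|A_{t-1}|\le s$ are charged. A bonus draw is charged with conditional probability at least $1/4$, and a funded iteration with conditional probability at least $\delta/4$. So the expected number of either kind with $|A_{t-1}|\le s$ is at most $Cs$. Taking $s=N$ gives the second claim. Funded iterations with $2^j\le|A_{t-1}|<2^{j+1}$ contribute at most $2C$ expected sweeps, and summing over $j$ gives the third. ∎

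For the next two lemmas, fix an integer $\lambda\ge1$ and call a hole *large* if its area is at least $2\cdot10^6\lambda^2$.

**Lemma 3 (Collars).** *Let $\gamma$ be a large hole of an archive and let $y\in\mathrm{rim}(\gamma)$. At least $900\lambda^2$ cells of $\gamma$ lie within sup distance $\lambda$ of $\mathrm{rim}(\gamma)\cap B(y,7200\lambda^2)$.*

*Proof.* The archive is connected, so both $\gamma$ and its complement are connected. The edges between them form a minimal cut, whose planar dual is a cycle. Following this cycle shows that the rim is 8-connected. By well-composedness, 8-adjacent rim cells are at graph distance at most 2.

If the rim has at least $3600\lambda^2$ cells, take an 8-connected subset of that size containing $y$. It lies in $B(y,7200\lambda^2)$ and is adjacent to at least $900\lambda^2$ cells of $\gamma$.

Otherwise the whole rim lies in that ball. Let $I$ be the set of cells of $\gamma$ at sup distance more than $\lambda$ from the rim. If $|I|\le|\gamma|/2$ we are done. If not, $I$ meets at least $1000\lambda$ rows or at least $1000\lambda$ columns, say rows. In each such row, the $\lambda$ cells following the rightmost cell of $I$ belong to $\gamma\setminus I$. ∎

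Call a cell *outer* if it is $x_0$, or if it is archived at an iteration $t$ and lies in $\mathrm{Ext}(A_{t-1})$. The exterior only shrinks, so

$$\text{every cell of }A_t\text{ adjacent to a cell of }\mathrm{Ext}(A_{t-1})\text{ is outer.}\tag{1}$$

A rollout is *long* if it visits two cells at graph distance more than $\lambda$. A *seed* is $x_0$, or an outer cell archived by a base draw or by a long rollout. Put $h=10^4\lambda^2$ and $R=h\lceil4\log_2h\rceil$. The next lemma is deterministic.

**Lemma 4 (Large holes cannot sustain growth).** *In any run of a $2\cdot10^6\lambda^2$-filtered explorer, every outer cell $z$ has a seed in $B(z,R)$ that was archived no later than $z$.*

*Proof.* Call a hole of $A_t$ *primary, born at $t$,* if it is contained in $\mathrm{Ext}(A_{t-1})$. We regard it as a fixed set of cells, even if it is filled later. Primary holes are pairwise disjoint, and their rim cells are outer by (1). By induction, every hole of $A_t$ lies in a primary hole born by time $t$.

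*Step 1: an outer cell that is not a seed is linked to an older hole.* Let such a cell $y$ be archived at iteration $t$. Let $\mathcal U$ be the union of the large primary holes born before $t$ and their rims. The rollout comes from a bonus draw, so it starts in $\mathcal U$. Also $y\notin\mathcal U$, because $\mathcal U$ is disjoint from $\mathrm{Ext}(A_{t-1})$.

Let $y'$ be the rollout's last cell in $\mathcal U$ before it reaches $y$. The next cell is outside $\mathcal U$, so $y'$ lies in none of these holes and on the rim of one of them. Thus $y'$ is outer, and it was archived no later than that hole's birth. The segment from $y'$ to $y$ has diameter at most $\lambda$. It avoids the large primary holes born before $t$ by construction. It avoids all later ones because it lies in $A_t$.

Now suppose the lemma fails for $z$, archived at time $t$. Let $E$ be the set of outer cells in $A_t$, and define:

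- $p(r)$, the largest size of a subset of $E\cap B(z,r)$ with pairwise sup distances above $6\lambda$;
- $\nu(r)$, the number of large primary holes born by time $t$ whose rims meet $B(z,r)$.

Fix $0\le r\le R-h$.

*Step 2: $p(r)\le2\nu(r+3\lambda)$.* Take $y\in E\cap B(z,r)$ and apply Step 1 three times in succession. This is possible because $E\cap B(z,R)$ contains no seed. The three holes obtained have strictly decreasing birth times, so they are distinct. The three segments form a connected set $T_y\subseteq B(y,3\lambda)$ that is adjacent to these holes and disjoint from every large primary hole.

For $y$ in a set attaining $p(r)$, the sets $T_y$ are disjoint. In the planar graph $\mathbb Z^2$, contract each $T_y$ and each hole counted by $\nu(r+3\lambda)$. This yields a simple bipartite planar graph with $p(r)+\nu(r+3\lambda)$ vertices and at least $3p(r)$ edges. By Euler's formula, such a graph has at most twice as many edges as vertices. The claim follows.

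*Step 3: $4\nu(r+3\lambda)\le p(r+h)$.* By maximality, $p(r+h)$ sup-norm balls of radius $6\lambda$ cover $E\cap B(z,r+h)$. So the $\lambda$-neighbourhood of that set has at most $(14\lambda+1)^2p(r+h)\le225\lambda^2p(r+h)$ cells. By Lemma 3, each hole counted by $\nu(r+3\lambda)$ contains at least $900\lambda^2$ of these cells. The holes are disjoint, which proves the claim.

Steps 2 and 3 give $p(r+h)\ge2p(r)$. Since $p(0)=1$, we obtain $p(R)\ge h^4>(2R+1)^2\ge|B(z,R)|$, a contradiction. ∎

**Lemma 5 (Hitting times are spread out).** *Let $X$ be the walk on $F$ from any cell, and let $\sigma$ be its hitting time of a set $Z$. Fix $z\in Z$ and put $f(s)=\mathbb P(\sigma=s,X_\sigma=z)$. For all integers $s,k\ge1$,*

$$f(s)\le\frac{100k^2}{s}\sum_{s'\le s}f(s')+3\cdot2^{-k}.$$

*Proof.* We may assume that $s\ge100k^2$ and that the starting cell $y$ is outside $Z$. Let $P$ be the transition matrix restricted to $F\setminus Z$, and let $v$ be the vector of one-step probabilities into $z$. By symmetry $\|v\|_2\le\|v\|_1\le1$. Also $f(s)=\langle\mathbf 1_y,P^{s-1}v\rangle$.

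Write $s=2m+i$ with $i\in\{1,2\}$. By the spectral theorem, $f(2j+i)=g(j)$ for integers $j\ge1$, where

$$g(u)=\sum_nc_n\mu_n^u,\qquad 0<\mu_n\le1,\qquad\sum_n|c_n|\le1.$$

This function is analytic and bounded by 1 on $\mathrm{Re}\,u\ge0$. By Cauchy's estimates, its degree-$k$ Taylor polynomial $q$ at $m$ is within $2^{-k}$ of $g$ on $[m/2,m]$.

Markov's polynomial inequality states that $\max|q'|\le(2k^2/|I|)\max|q|$ on any interval $I$. Apply it to $[m/2,m]$. Then $|q|$ is at least half its maximum on a subinterval of length $m/(8k^2)$. Since $m\ge s/3$, this subinterval contains at least $m/(16k^2)$ integers. Each of them satisfies $g(j)\ge(f(s)-3\cdot2^{-k})/2$. Summing over them proves the bound. ∎

### A.4 Theorem 1: the speed limit

**Theorem 1 (speed limit, restated).** *There is an absolute constant $C_0$ with the following property. Suppose an explorer is $a$-filtered and either*

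- *(A) $a\ge C_0L^2$, in which case the rollouts may be arbitrary $L$-step paths; or*
- *(B) the explorer is $U$-thrifty and $a\ge C_0L\log((U+2)L)$.*

*Then in every world and for every $r\ge1$,*

$$\mathbb P\big(\exists\,t,\ \exists\,x\in A_t:\ d_{\rm enc}(x)\ge r,\ S_t\le cr\big)\le4e^{-cr}.\tag{2}$$

*With uniformly random rollouts, every goal $x$ satisfies $\tau_x\ge c\,d_{\rm enc}(x)\,|B(c\,d_{\rm enc}(x))|$ with probability at least $1-Ce^{-c\,d_{\rm enc}(x)}$. For Go-Explore, both statements hold with $d$ in place of $d_{\rm enc}$.*

*Proof.* In case (A) let $\lambda=L$. In case (B) let $\lambda=\min\{L,\lceil C_1\sqrt{L\log((U+2)L)}\rceil\}$, with $C_1$ chosen in Step 1. For large $C_0$, Lemma 4 applies. Put

$$\Lambda=R+2L,\qquad V=(2\Lambda+1)^2,\qquad\zeta=16V^2.$$

Since $\lambda\le L$, the number $\zeta$ is at most an absolute constant times $L^{12}$.

*Step 1: long bonus rollouts are rare.* If $\lambda=L$, no rollout is long, and we call no cell exceptional. Otherwise, give each cell an independent list of rollouts to be used for its successive bonus draws. Let $G$ be the number of entries needed to see all four first actions, so $\mathbb EG<9$. After $G$ bonus draws, all free neighbours of the cell are archived. Hence at most $G+U$ entries are ever used. Call the cell *exceptional* if one of these entries is long. These events are independent across cells.

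The Carne–Varopoulos bound (Carne, 1985) for a symmetric nearest-neighbour chain is $\mathbb P_y(X_j=z)\le2\exp(-d(y,z)^2/(2j))$. With Wald's identity, it shows that a cell is exceptional with probability at most

$$(U+9)\cdot2L(2L+1)^2\exp\big(-\lambda^2/(8L)\big).$$

This is at most $1/\zeta$ for a large absolute $C_1$.

*Step 2: a chain of draws.* Suppose $x\in A_t$ and $d_{\rm enc}(x)\ge r$. On any simple path from $x$ to infinity, the last cell in $A_t$ is outer by (1). So the outer cells contain or surround $x$, and some outer cell $z\in A_t$ has $d(z)\ge r$.

Lemma 4 gives a seed within distance $R$ of $z$, archived no later than $z$. Unless this seed is $x_0$, it was archived at some iteration $t'$ by a base draw or by a bonus draw at an exceptional cell. Consider the cell that this rollout visits just before it first enters $\mathrm{Ext}(A_{t'-1})$. That cell belongs to $A_{t'-1}$ and is outer by (1). Repeat the argument from it until the seed is $x_0$.

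We obtain launch cells $y_1,y_2,\dots$, used at increasing iterations up to $t$. Consecutive terms of $x_0,y_1,y_2,\dots,z$ are within distance $\Lambda$. Erasing loops makes the $y_i$ distinct and preserves these properties. At least $k=\lceil r/\Lambda\rceil-1$ of them remain, and we keep the first $k$.

*Step 3: counting chains.* There are at most $V^k$ possible sequences. In each, either at least $k/2$ cells are exceptional, or at least $k/2$ receive base draws in order. Take a union bound over these subsets and apply Step 1 and Lemma 1(ii). The probability of such a chain with $S_t\le s$ is at most

$$(2V)^k\zeta^{-k/2}\big(1+e^{\zeta\kappa s}\big)=2^{-k}\big(1+e^{\zeta\kappa s}\big).$$

Taking $s=cr$ with $c=1/(4\zeta\kappa\Lambda)$ proves (2).

*Step 4: from sweeps to iterations.* Put $r=d_{\rm enc}(x)$, and suppose $\tau_x<\infty$. Counting base draws gives

$$\tau_x\ge\sum_{t\le\tau_x}|A_{t-1}|(S_t-S_{t-1})=\sum_{y:\,\tau_y<\tau_x}\big(S(x)-S(y)\big).$$

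By (2), $S(x)>cr$ except with exponentially small probability. For small $c'$, Lemma 1(i) and a union bound give $S(y)\le cr/2$ for all $y\in B(c'r)$, again except with exponentially small probability. Then $\tau_x\ge(cr/2)|B(c'r)|$.

For Go-Explore, every archived cell other than $x_0$ is within distance $L$ of the base draw that found it. This gives the chain of Step 2 with $z=x$. Steps 3 and 4 are unchanged. ∎

### A.5 Theorem 2: the limit is attained

**Theorem 2 (the limit is attained, restated).** *Let $x\ne x_0$ be a goal in any world.*

*(i) Go-Explore has $c\,d(x)\le\mathbb ES(x)\le6\kappa\,d(x)$. With probability at least $1-Ce^{-c\,d(x)}$, it has $\tau_x\le C\,d(x)\,|B(C\,d(x))|$.*

*(ii) Fix $a\ge1$. Oracle-mode TopoExplore, with the bonus restricted to holes of area at least $a$, has*

$$\mathbb ES(x)\le C\big(d_{\rm enc}(x)+\log N\big),\qquad\mathbb E\tau_x\le CN\,d_{\rm enc}(x).$$

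*Proof.* (i) The bounds on $\mathbb ES(x)$ follow from Theorem 1, the fact that $S(x)\ge1$, and Lemma 1(i). With the stated probability, Lemma 1(i) gives $S(x)\le C\,d(x)$, and (2) then confines $A_{\tau_x}$ to $B(C'd(x))$. Finally, $\tau_x\le|A_{\tau_x}|\,S(x)$.

(ii) Let $r=d_{\rm enc}(x)$, and split the iterations up to $\tau_x$ into three phases.

The first phase lasts until $B(r)$ is archived. By Lemma 1(i) and a union bound over at most $(2r+1)^2$ cells, it uses at most $Cr$ expected sweeps. After it, $x$ is archived or lies in a hole.

The second phase lasts while that hole has area at least $a$. A free path from $x$ to $x_0$ leaves the hole through a rim cell adjacent to a free cell of the hole. So the class is live, and these iterations are funded with $\delta=\alpha/(\alpha+\kappa)$. Lemma 2 bounds both their number and their sweeps.

When the third phase starts, $x$ is within graph distance $a$ of the archive. This phase uses at most $6\kappa a$ expected sweeps.

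Adding the phases gives the first bound. In the first and third phases, the number of base draws is at most $N$ times the number of sweeps. Lemma 2 bounds the bonus draws, which gives the second bound. ∎

### A.6 Theorem 3: short bars remove the limit

**Theorem 3 (short bars remove the limit, restated).** *There are an absolute constant $c_0>0$ and a number $L_0(\kappa,U)$ with the following property. Let $L\ge L_0$, and let the explorer be $U$-thrifty and $(\rho,\delta)$-responsive with $\rho\le c_0\sqrt L/\log L$. Then in every world, each $x\ne x_0$ satisfies*

$$\mathbb ES(x)\le C\big(d_{\rm sq}(x)+\log N\big),\qquad\mathbb E\tau_x\le CN\,d_{\rm sq}(x).$$

*Proof.* Tile $\mathbb Z^2$ by *blocks* $\ell v+[0,\ell)^2$, where $v\in\mathbb Z^2$ and $\ell=\lfloor c_1\sqrt L/\log L\rfloor$. A block is *clear* if every cell within sup distance $4\ell$ of it is free. A time $t$ is *stalled* if $A_t$ has no fresh hole. A clear block is *good* if, at every stalled time $t\ge1$ at which $A_t$ meets it, $A_t$ also meets its four neighbouring blocks. Otherwise it is *bad*.

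Let $\varepsilon=32^{-100}$. Let $\mathcal Q$ be a set of $m$ clear blocks whose indices are congruent modulo 10. Steps 1 to 4 prove that

$$\mathbb P(\text{every block of }\mathcal Q\text{ is bad})\le\varepsilon^m.\tag{3}$$

We choose absolute constants $\beta,K,M,\eta,c_1$ in that order, set $c_0=c_1/(2M)$, and then take $L$ large. In particular, $\ell$ is large and $\rho\le\ell/M$.

*Step 1: visits and stacks.* A *visit* to $Q\in\mathcal Q$ begins whenever a rollout is in $Q$ and no visit to $Q$ is in progress. This includes the moment of launch and the moment a previous visit ends. The visit ends after $\ell^2$ steps or on reaching sup distance $4\ell$ from its starting cell, whichever comes first. It is *cut* if the rollout stops earlier. Visits to different blocks of $\mathcal Q$ occupy disjoint regions, so a rollout cuts at most one visit.

Give each block an independent stack $\xi_1,\dots,\xi_K$ of simple random walks from the origin, stopped by the same rule. Let the block's $i$th visit read its steps from $\xi_i$ for $i\le K$, and let all other steps use independent randomness. The past determines which entry is read next, and no entry is read twice. So the law of the process is unchanged.

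Call a stack *regular* if it has these three properties, with distances in the sup norm.

- (a) In each quadrant, $\xi_1$ contains a circuit within distance $\ell/3$ of the origin that surrounds at least $\beta\ell^2$ cells.
- (b) Some $\xi_i$ passes within $\ell/4$ of every point of $[-2\ell,2\ell]^2$.
- (c) The sizes of the $\ell/M$-neighbourhoods of $\xi_1,\dots,\xi_K$ sum to less than $\beta\ell^2$.

We claim that the constants can be chosen so that, for large $\ell$, a stack is irregular with probability at most $(\varepsilon/4)^2$. By Donsker's theorem, it suffices to find open sets of Brownian paths that imply these properties and have high enough probability.

For (a), fix a polygonal curve from the origin in $(-1,1)^2$ that closes a loop by a transversal crossing in each open quadrant. Every path uniformly close to it has such loops. Consider the event that Brownian motion on $[0,4^{-j}]$, rescaled to unit time, is this close to the curve. Its probability is positive and does not depend on $j$. By Blumenthal's zero–one law, these events occur for infinitely many $j$ almost surely. Restricting to a large finite range of $j\ge2$ determines $\beta\in(0,1)$.

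For (b), each $\xi_i$ has probability bounded below of following a fixed curve in $(-3\ell,3\ell)^2$ that passes near all these points. Take $K$ large.

For (c), a planar Brownian path on $[0,1]$ is compact and has zero area. The area of its $2/M$-neighbourhood therefore tends to zero as $M\to\infty$. Take $M$ large.

It follows that at least $m/2$ stacks are irregular with probability at most $2^m(\varepsilon/4)^m=(\varepsilon/2)^m$.

*Step 2: when a block is good.* Call a visit *counted* if it is among the first $K$ visits to its block and the block was not fully archived when the iteration began. Suppose $Q$ has a regular stack and none of its counted visits is cut. At times $t\ge1$, every archived cell of $Q$ lies on a visit to $Q$. By (c), $K$ visits cannot fill $Q$, so each of the first $K$ visits is counted.

Suppose $A_t$ meets $Q$, with $t\ge1$. If there have been at least $K$ visits, (b) shows that $A_t$ meets the neighbouring blocks.

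Otherwise, one of the four circuits of the first visit lies inside $Q$. By (a) and (c), this circuit surrounds a cell at sup distance more than $\ell/M$ from all visits so far. That cell lies in a hole of $A_t$ inside the circuit. The hole consists of free cells and has persistence more than $\ell/M\ge\rho$. Its rim lies in $Q$ and has more than $\ell/M>K$ cells. Every selection of a cell of $Q$ begins a visit, so some rim cell has never been selected. The hole is fresh, and $t$ is not stalled.

Hence $Q$ is good. To prove (3), it remains to show that $m/2$ or more counted visits are cut with probability at most $(\varepsilon/2)^m$.

*Step 3: one rollout rarely cuts a counted visit.* Let $J=4K$. Let $H_t$ be the event that rollout $t$ begins a counted visit. Let $E_t$ be the event that it begins at most $J$ counted visits and cuts one of them. Let $Y_t$ be the set of archived cells within graph distance $L$ of a block that, when iteration $t$ begins, is not fully archived and has had fewer than $K$ visits. For any given $\eta>0$, we show that a small enough $c_1$ gives

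$$\mathbb P(E_t\mid\mathcal F_{t-1},y)\le\eta\,\mathbb P(H_t\mid\mathcal F_{t-1},y)+L^{-16}\,\mathbf 1\{y\in Y_t\}\tag{4}$$

for every launch cell $y$.

The left side vanishes if $y\notin Y_t$. Otherwise, continue the rollout as an infinite walk. Let $\sigma_i$ be the time at which its $i$th counted visit begins. Let $g_i$ be the time from the end of the previous counted visit to $\sigma_i$, with $g_1=\sigma_1$. On $E_t$, some $j\le J$ has $\sigma_j\in(L-\ell^2,L]$. Since $J\ell^2\le L/2$, some $i\le j$ then has $L/(2J)\le g_i\le L$.

Fix $i$ and $j$, and condition on the walk up to the start of the $i$th gap. Then $g_i$ is the hitting time of a known set, namely the union of the blocks whose next visit would be counted. Given the hitting location, $\sigma_j-\sigma_i$ is independent of $g_i$ by the strong Markov property. Given this difference, the event $\sigma_j\in(L-\ell^2,L]$ leaves at most $\ell^2$ values for $g_i$.

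Apply Lemma 5 with $k=\lceil20\log_2L\rceil$, and sum over the at most $(2L+1)^2$ reachable hitting locations. The conditional probability of the event for $(i,j)$ is at most

$$\frac{200Jk^2\ell^2}{L}\,\mathbb P(g_i\le L\mid\text{past})+3\ell^2(2L+1)^2\,2^{-k}.$$

For $i=1$, the event $g_1\le L$ is $H_t$. For $i>1$, only histories on which $H_t$ has already occurred contribute. Summing over the at most $J^2$ pairs proves (4), because $k^2\ell^2/L\le900c_1^2$ for large $L$.

*Step 4: summing over all rollouts.* Let $W$ be the set of free cells within graph distance $L$ of a block of $\mathcal Q$, so $|W|\le9L^2m$. Let $D_t$ be the event that iteration $t$ is charged to a cell of $W$.

A bonus draw in $Y_t$ causes $D_t$ with probability at least $1/4$. For base draws, note that each $y\in Y_t$ is joined to an unarchived cell by a path in $W$ of length at most $2L$. This path contains an archived cell with an unarchived free neighbour. Any one such cell serves at most $25L^2$ choices of $y$, and a draw there causes $D_t$ with probability at least $1/4$. Therefore

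$$\mathbb P(\text{the launch cell is in }Y_t\mid\mathcal F_{t-1})\le100\kappa L^2\,\mathbb P(D_t\mid\mathcal F_{t-1}).\tag{5}$$

Put

$$Z_t=\mathbf 1_{H_t}+\frac{\mathbf 1_{D_t}}{9(U+4)L^2}\in[0,2].$$

There are at most $Km$ counted visits, so Lemma 2 gives $\sum_tZ_t\le(K+1)m$. For $L\ge L_0$, (4) and (5) give $\mathbb P(E_t\mid\mathcal F_{t-1})\le\eta\,\mathbb E[Z_t\mid\mathcal F_{t-1}]$. Since $e^{-z}\le1-z/3$ on $[0,2]$, for $\eta<1/3$ the product

$$\prod_{i\le t}(3\eta)^{-\mathbf 1_{E_i}}e^{-Z_i}$$

is a supermartingale. So at least $m/4$ of the events $E_t$ occur with probability at most $(3\eta)^{m/4}e^{(K+1)m}$. Choose $\eta$ to make this at most $(\varepsilon/2)^m$.

At most $Km/J=m/4$ rollouts begin more than $J$ counted visits. Thus $m/2$ cut counted visits force at least $m/4$ of the events $E_t$. This proves (3).

*Step 5: good paths.* Any $j$ clear blocks include at least $j/100$ in one residue class. By (3), they are all bad with probability at most $32^{-j}$.

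Consider a rectangle of clear blocks with short side $j$ and long side at most $2j$. By planar duality, either a path of good blocks crosses it the long way, or an 8-connected path of bad blocks crosses it the short way. The latter has probability at most $2j\cdot8^j\cdot32^{-j}=2j\,4^{-j}$.

Let $\mathcal G$ be a $g\times g$ array of clear blocks, and let $G_0,G_0'$ be $k\times k$ subarrays with $k<g$. Choose nested square subarrays $G_0\subset G_1\subset\dots\subset\mathcal G$ with sides $\min(2^ik,g)$. In each $G_{i+1}$, ask for a good left–right crossing within the rows of $G_i$ and a good top–bottom crossing within the columns of $G_i$.

These two crossings meet, and each meets the perpendicular crossing at the next level. Do the same for $G_0'$. The two families meet in $\mathcal G$. Summing the failure probabilities shows that a path of good blocks joins $G_0$ to $G_0'$ with probability at least $1-C2^{-k}$.

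*Step 6: a hop costs $O(1)$ stalled sweeps.* Call iteration $t$ stalled if time $t-1$ is stalled. Let $\Sigma(u,v)$ be the number of sweeps in stalled iterations $t$ with $\tau_u<t\le\tau_v$. We claim that $\mathbb E\,\Sigma(u,v)\le C$ whenever a hop joins $u$ to $v$. For adjacent cells this is Lemma 1(i). For cells of one free square, it suffices to show that

$$\mathbb P\big(\Sigma(u,v)>Ck^2\big)\le C2^{-k}\qquad(k\ge2).\tag{6}$$

Let the square have side $n$, and put $g=\lfloor n/\ell\rfloor-9$. If $k\ge g$, then $d(u,v)\le Ck$, and Lemma 1(i) gives (6). Otherwise the square contains a $g\times g$ array of clear blocks that comes within sup distance $10\ell$ of each of its cells. Choose $k\times k$ subarrays $G_0$ and $G_0'$ containing the blocks nearest to $u$ and $v$. Fix a free path from $u$, of length at most $Ck^2$, that meets every block of $G_0$.

Let $t_1$ be the time at which this path is fully archived, and let $t_2$ be the first stalled time at or after $t_1$. No iteration in $(t_1,t_2]$ is stalled. Suppose $t_2$ is finite and a good path joins $G_0$ to $G_0'$. The archive $A_{t_2}$ meets the first block of that path. By the definition of good, it meets every later block too. So $v$ is within graph distance $Ck$ of $A_{t_2}$. Applying Lemma 1(i) at the stopping times $\tau_u$ and $t_2$, together with Step 5, gives (6).

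Finally, take hops $x_0=u_0,\dots,u_q=x$ with $q=d_{\rm sq}(x)$. Every iteration $t\le\tau_x$ lies in some interval $(\tau_{u_{i-1}},\tau_{u_i}]$. The stalled iterations up to $\tau_x$ therefore use at most $Cq$ expected sweeps, and hence at most $CNq$ expected base draws. All other iterations are funded, because the explorer is responsive. Lemma 2 bounds the funded iterations, their sweeps and all bonus draws, which completes the proof. ∎

### A.7 What is not claimed

The results are asymptotic in the size of the world, with $L$ and the score parameters fixed. The constants are large, and those in the running times depend on $L$. They give no numerical prediction at $L=100$, and we ran no experiments.

The two sides of the threshold differ by a factor of order $(\log L)^{3/2}$, and we do not determine the behaviour between them. Theorem 2(ii) uses the oracle gate and an area filter. We do not claim it for a fixed retirement budget or for a persistence filter. The bound in Theorem 3 is optimal in a square room but need not be tight in every world.

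Lemma 4 depends on planarity, so Theorem 1 does not cover cavities in three or more dimensions. Returning to an archived cell is free throughout, so the results do not cover an embodied agent that must walk to each target.
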